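# Tightness versus Tractability in Local Sensitivity Analysis of Dot-Product Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The local sensitivity $S$ of a self-attention layer is its largest output change under an input perturbation of Frobenius norm at most $\epsilon$. We study how closely an efficient certificate can approach it. We consider $n$ tokens in the unit ball, $\epsilon\le1$, normalized value weights, a normalized invertible output matrix, and score matrices of norm at most $\beta$. On every such instance, $S+\epsilon^2$ is determined by the Jacobian and by the largest attention sink that moving one token can create. The loss is polynomial in $\beta$, the number of heads and the norm of the inverse output matrix, and it does not depend on $n$. When these parameters are $n^{o(1)}$ and $\beta\epsilon=o(\log n)$, a closed-form certificate is tight within a factor $n^{o(1)}$. Under randomized Gap-ETH this range is optimal: for any fixed $\lambda>0$, no polynomial-time certificate is $n^{o(1)}$-tight on all instances with $\beta\epsilon\le\lambda\log n$, even for one head. Under randomized ETH, at a larger scale $\beta=n^{o(1)}$, no polynomial-time certificate improves the exponent of the trivial factor $n^{1/2+o(1)}$.

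## 1. Introduction

Dot-product self-attention is not globally Lipschitz (Kim et al., 2021), so its robustness must be certified locally. Havens et al. (2024) proposed to bound the *local sensitivity*, the largest deviation of the output from its clean value over an $\ell_2$ ball. Their bound, LoFAST, gives non-vacuous certificates for vision transformers. They observed experimentally that it loosens as the input norm grows, and they set the goal of understanding the trade-off between tightness and tractability.

A loose certificate may reflect a wasteful analysis, or it may reflect an obstacle for every efficient method. This paper separates the two. Under the normalization of Section 3, the deciding parameter is $\tau=\beta\epsilon$, which bounds how far a perturbed key can move the logit of a clean query. We call an upper bound $\delta$ *$\alpha$-tight* if $\delta\le\alpha(S+\epsilon^2)$. Our contributions are the following.

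- **A two-sided formula.** The Jacobian and a quantity that we call the *sink capacity* determine $S+\epsilon^2$ on every instance, within a factor $O(\beta^6\sqrt h/\sigma)$ (Theorem 1). Here $h$ is the number of heads and $\sigma>0$ is the least singular value of the output matrix. LoFAST can be off by a factor of order $n$ even when $\beta=h=\sigma=1$ (Proposition 1).
- **A computational threshold at $\tau\asymp\log n$.** Suppose $\beta,h,1/\sigma=n^{o(1)}$. If $\tau=o(\log n)$, a closed form is $n^{o(1)}$-tight (Theorem 2). If $\tau$ may reach $\lambda\log n$ for a fixed $\lambda>0$, then $n^\eta$-tightness is achievable in time $n^{O(\eta^{-2})}$. Under randomized Gap-ETH it requires time $n^{\Omega(\eta^{-1/3})}$ as $\eta\to0$ (Theorem 3).
- **Maximal hardness.** Under randomized ETH, no polynomial-time algorithm distinguishes $S\le n^\eta$ from $S\ge n^{1/2-\eta}$, even for one head with $\beta=n^{o(1)}$ (Theorem 4). The exponent $1/2$ is optimal.

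These results concern one unmasked layer. Our constants are large, and we do not claim better certified accuracy on short sequences.

## 2. Related Work

**Sensitivity Bounds for Self-Attention.** Castin et al. (2024) bound the Jacobian on bounded tokens by $O(\sqrt n)$ for fixed weights. Yudin et al. (2025) give a sharper bound that uses the attention map. These bounds carry no guarantee of being close to the finite-radius sensitivity of a given instance. Certificates built from a first-order term and a curvature bound appear in Singla & Feizi (2020). The new point here is that our curvature term is itself bounded in terms of the true sensitivity.

**Complexity of Certifying Attention.** The closest work is Ataei (2026), who studies one linear functional of one output token, with each input token in its own convex set. He gives a certificate with second-order error. For boxes, he proves NP-hardness of approximation within $1/200$ of the output range, and he notes that his reductions rely on boxes. We treat the full output over a joint Euclidean ball, where we obtain polynomial hardness factors and a threshold. The logit scale $\log n$ is also critical for a different question, whether attention can be evaluated in subquadratic time (Alman & Song, 2023).

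**Attention Sinks and Dense Regions.** A sink is a token that receives substantial attention from many queries (Xiao et al., 2024). Chen et al. (2026) bound gradients using column statistics of the attention map. Our sink capacity is a soft version of the densest-region problems of Ben-David et al. (2002), and we approximate it with the perceptron argument (Novikoff, 1962). Encoding satisfiability by sign vectors in a subspace is an idea we take from Aaronson et al. (2009). Theorem 4 starts from the hardness result of Harrow & Montanaro (2013), which Barak et al. (2012) used for the $2\to4$ norm.

## 3. Preliminaries and Problem Formulation

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for a coordinate vector. Logarithms are natural.

**Dot-Product Self-Attention.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$. For head $l$, put $A_l=W_l^Q(W_l^K)^{\mathsf T}/\sqrt{d/h}$ and $P_l(X)=\mathrm{softmax}(XA_lX^{\mathsf T})$, with softmax taken along rows. The layer is
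$$F(X)=HX+\big[P_1(X)XW_1^V,\dots,P_h(X)XW_h^V\big]W^O,\qquad H\in\{0,I\}.$$
We assume throughout that
$$\|x_i\|\le1,\qquad 0<\epsilon\le1,\qquad \|A_l\|\le\beta,\qquad \beta\ge1,\qquad \nu_l:=\|W_l^V\|\le1,$$
and that the singular values of $W^O\in\mathbb R^{d\times d}$ lie in $[\sigma,1]$ with $\sigma>0$. We set $\tau=\beta\epsilon$.

**Problem Statement.** Let $\Omega=\{X':\|X'-X\|_F\le\epsilon\}$. Problem (8) of Havens et al. (2024) asks for
$$S=\max_{X'\in\Omega}\|F(X')-F(X)\|_F .$$
Trivially $S\le\epsilon+3\sqrt{hn}$. A number $\delta$ is an *$\alpha$-tight certificate* if
$$S\le\delta\le\alpha\,(S+\epsilon^2).$$
The term $\epsilon^2$ allows for degenerate layers with $S=0$. A randomized algorithm is $\alpha$-tight if its output is $\alpha$-tight with probability at least $2/3$.

**Proposition 1.** *For every $n$ there is an instance with $\beta=h=\sigma=1$ on which $S\le56\epsilon$, while both LoFAST bounds (Havens et al., 2024, Theorem 1) are at least $2n\epsilon$.*

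**Complexity Assumptions.** Consider 3-CNF formulas with $M$ clauses. *Randomized ETH* states that no randomized algorithm decides satisfiability in time $2^{o(M)}$ (Impagliazzo et al., 2001). *Randomized Gap-ETH* states that, for some $c_0>0$, no randomized algorithm with running time $O(2^{c_0M})$ distinguishes satisfiable formulas from those in which every assignment violates at least $c_0M$ clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017).

All proofs are in Appendix A.

## 4. Two-Sided Local Sensitivity Analysis

Fix a head and drop its index. Write $P=P(X)$ and $q_i=A^{\mathsf T}x_i$. The *sink capacity* of the head is
$$\kappa=\max_j\ \max_{\|g\|\le\epsilon}\Big(\sum_i\min\big\{1,\;P_{ij}e^{\langle q_i,g\rangle}\big\}^2\Big)^{1/2}.\tag{1}$$
Roughly, $\kappa^2$ counts the queries that one token can attract by moving a distance $\epsilon$.

**Bounding the Curvature.** Let $G(X)=P(X)X$. Let
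$$K=\max_{X'\in\Omega}\max_j\|P(X')e_j\|$$
be the largest column norm of a perturbed attention map. The second derivative is controlled by this column norm, which can be much smaller than the spectral norm.

**Lemma 1.** *We have $\|DG(X)\|\le9\beta\|P\|$. For every $X'\in\Omega$ and every $\Gamma$,*
$$\|D^2G(X')[\Gamma,\Gamma]\|_F\le42\beta^2(1+K)\|\Gamma\|_F^2 .$$

In the definition of $K$, all queries and keys move together. This gains little over moving one key. Few queries can move far, and pushing away a competing key affects many rows only if that key was already a sink.

**Lemma 2 (One Token Suffices).** $1+K\le8(1+\tau^2)(1+\kappa)$.

**Ruling Out Cancellation.** Moving a token changes both its key and its value, and the two effects can cancel to first order. An exact identity shows that they cannot cancel at two opposite displacements simultaneously. This gives a converse bound.

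**Lemma 3 (Sinks Force Sensitivity).** *Let $r=\min\{\epsilon,1/\beta\}$. Every head satisfies $\sigma\nu_l(\kappa_l-1)\le300\,S/r^2$.*

Together, the lemmas characterize the local sensitivity.

**Theorem 1.** *Under the assumptions of Section 3, let $J=DF(X)$ and*
$$R=168\,\tau^2(1+\tau^2)\Big(\sum_l\nu_l^2(1+\kappa_l)^2\Big)^{1/2}.$$
*Then $\big|S-\epsilon\|J\|\big|\le R$, and $\delta^\star=\epsilon\|J\|+R$ is $\alpha_0$-tight, where*
$$\alpha_0=C\,\sigma^{-1}\sqrt h\,\beta^2(1+\tau^2)^2$$
*and $C$ is an absolute constant. Moreover, the Lipschitz constant of $F$ on $\Omega$ satisfies*
$$S\le\epsilon\,\mathrm{Lip}(F|_\Omega)\le2\alpha_0(S+\epsilon^2).$$

The norm $\|J\|$ is a largest singular value, so only $\kappa$ remains to be computed.

**Theorem 2.** *Under the same assumptions, for every integer $k\ge1$, an $\alpha_0e^{\tau/\sqrt k}$-tight certificate can be computed deterministically in time $n^{k+O(1)}\mathrm{poly}(d)$. For $k=1$ it is the closed form obtained from $\delta^\star$ by replacing $\kappa_l$ with $e^\tau\max_j\|P_l(X)e_j\|$. Replacing $\kappa_l$ with $\sqrt n$ instead gives a $2\alpha_0\sqrt n$-tight certificate.*

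**Insights for Network Design.** If the query and key weights have norm at most one, we may take $\beta=1$. The closed form is then $O(\sqrt h/\sigma)$-tight at every sequence length. In particular, tightness requires control only of the individual tokens, and not of $\|X\|$. Theorem 1 also limits the advantage of local sensitivity over local Lipschitz analysis, which Havens et al. emphasize. Up to the $\epsilon^2$ term, the two exact quantities differ by a factor independent of $n$ and $d$.

## 5. Lower Bounds for Efficient Certificates

Call an instance *plain* if it has one head and $W^V=W^O=I$. The results below hold for either choice of $H$.

### 5.1. From Tail Probabilities to Sensitivity

By Theorem 1, a head whose queries are independent samples measures the heaviest directional tail of their distribution.

**Lemma 4.** *Let $n=N+1\to\infty$, let $\epsilon\in(0,1]$ be fixed, and let $0\le\theta\le\log N$. Suppose $\tau\ge1$, $\beta=\tau/\epsilon\ge2\log n$ and $m,\beta=n^{o(1)}$. Let $y_1,\dots,y_N$ be independent copies of a random vector $y\in\mathbb R^m$, and suppose that with probability $1-o(1)$ they all have norm at most $\tau$. Put*
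$$w^\star=\max_{\|z\|\le1}\mathbb E\min\{1,e^{\langle y,z\rangle-\theta}\}.$$
*From the samples one can construct, in time $n^{1+o(1)}$, a plain instance with $n$ tokens, $d=2m+2$ and parameters $\beta,\epsilon$, such that with probability $1-o(1)$,*
$$n^{-o(1)}\sqrt{1+Nw^\star}\ \le\ 1+S\ \le\ n^{\epsilon+o(1)}\sqrt{1+Nw^\star}.$$

### 5.2. The Threshold

We take $y$ to be a scaled projection of a random sign vector onto a subspace of $\mathbb R^m$ that encodes a formula. Every direction in the subspace has the same variance. However, the tail is exponentially heavier along a sign vector than along any direction far from sign vectors. For small $\rho$, the difference is visible with $e^{O(\rho^2m)}$ samples, while finding a sign vector in the subspace takes time $2^{\Omega(m)}$ under Gap-ETH.

**Theorem 3.** *Assume randomized Gap-ETH. There is $c>0$ such that the following holds for every $\lambda>0$ and every sufficiently small $\eta>0$, depending on $\lambda$. No randomized algorithm with running time*
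$$O(n^a),\qquad a=c\,\lambda^{4/3}\eta^{-1/3},$$
*is $n^\eta$-tight on all plain instances with $\epsilon=\eta$, $\tau\le\lambda\log n$ and $d=O_{\lambda,\eta}(\log n)$.*

Since $a\to\infty$ as $\eta\to0$, Theorems 2 and 3 give the threshold.

**Corollary 1.** *Consider layers as in Section 3 with $\beta,h,1/\sigma=n^{o(1)}$.*

1. *If $\tau=o(\log n)$, the closed form of Theorem 2 is $n^{o(1)}$-tight.*
2. *If $\tau\le\lambda\log n$, an $n^{\eta+o(1)}$-tight certificate is computable in time $n^{\lambda^2/\eta^2+O(1)}\mathrm{poly}(d)$.*
3. *Under randomized Gap-ETH, for any fixed $\lambda>0$, no polynomial-time algorithm is $n^{o(1)}$-tight on all plain instances with $\tau\le\lambda\log n$ and $\beta\le\log^2n$.*

### 5.3. Larger Logits

Far above the threshold, the estimate $\kappa\le\sqrt n$ already gives the best exponent.

**Theorem 4.** *Assume randomized ETH and fix $0<\eta<1/4$. No randomized polynomial-time algorithm distinguishes $S\le n^\eta$ from $S\ge n^{1/2-\eta}$ on plain instances with $\epsilon=\eta/2$ and $\beta,d\le\exp(\log^{3/4}n)$.*

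On the same instances, the last certificate of Theorem 2 is $n^{1/2+o(1)}$-tight.

## 6. Conclusion

For normalized layers with $\beta,h,1/\sigma=n^{o(1)}$, the polynomial looseness of LoFAST can be removed in polynomial time when $\beta\epsilon=o(\log n)$. Under randomized Gap-ETH, no polynomial-time method removes it on all instances once $\beta\epsilon$ reaches order $\log n$. Two questions remain open. At the threshold, the optimal running-time exponent lies between order $\eta^{-1/3}$ and order $\eta^{-2}$. For a singular output matrix, heads can cancel each other, so our certificate remains valid but need not be tight.

## A. Detailed Derivations and Proofs

For a perturbation $\Gamma$, we write $\gamma_j$ for its rows and $r_j=\|\gamma_j\|$.

### A.1. Proof of Proposition 1

Take $d=h=1$, all weights equal to $1$, and all $x_i=1$. Both LoFAST bounds are at least $\epsilon\|X\|$ times the norm of the map $\Gamma\mapsto\Gamma X^{\mathsf T}+X\Gamma^{\mathsf T}$. This product is $\epsilon\sqrt n\cdot2\sqrt n$.

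On $\Omega$ all logits lie in $[0,4]$, so every attention weight is at most $e^4/n$. Each entry of $G$ therefore changes by at most $e^4\sum_jr_j/n\le e^4\epsilon/\sqrt n$. Hence $S\le(1+e^4)\epsilon\le56\epsilon$. ∎

### A.2. Proof of Lemma 1

Fix a row $i$ and differentiate along $X'+s\Gamma$ at $s=0$. Write $p_j=P_{ij}(X')$, and let $\mathbb E$ and $\mathrm{Var}$ refer to $j\sim p$. Since $\|x_j'\|\le2$, the first and second derivatives $a_j,b_j$ of the logits satisfy
$$|a_j|\le2\beta(r_i+r_j),\qquad |b_j|=2|\gamma_i^{\mathsf T}A\gamma_j|\le\beta(r_i^2+r_j^2).$$
Differentiating the softmax gives
$$\dot p_j=p_j(a_j-\mathbb Ea),\qquad \ddot p_j=p_j\big((a_j-\mathbb Ea)^2-\mathrm{Var}\,a+b_j-\mathbb Eb\big).$$

At $X'=X$ we get
$$\|\dot G_i\|\le2\,\mathbb E|a|+\mathbb Er_j\le4\beta r_i+5\beta\sum_jP_{ij}r_j.$$
The first claim follows because $\|P\|\ge1$.

For the second claim, put $u_i=r_i^2+\mathbb Er_j^2$. Then $\mathrm{Var}\,a\le8\beta^2u_i$ and $\mathbb E|b|\le\beta u_i$, so $\sum_j|\ddot p_j|\le18\beta^2u_i$. Cauchy–Schwarz gives $\sum_j|\dot p_j|r_j\le\sqrt8\,\beta u_i$. Therefore
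$$\|\ddot G_i\|=\Big\|\sum_j\ddot p_jx_j'+2\sum_j\dot p_j\gamma_j\Big\|\le42\beta^2u_i .$$
Finally, $u=\sum_jr_j^2\big(e_j+P(X')e_j\big)$, so $\|u\|\le(1+K)\|\Gamma\|_F^2$. ∎

### A.3. Proof of Lemma 2

Let $X'=X+\Gamma\in\Omega$. Call row $i$ *good* if
$$\beta r_i\le\tfrac14\qquad\text{and}\qquad\beta^2\sum_jP_{ij}r_j^2\le1.$$
At most $16\tau^2$ rows violate the first condition. Taking $g=0$ in (1) shows $\|Pe_j\|\le\kappa$, so the number of rows that violate the second is at most
$$\Big\|\beta^2\sum_jr_j^2Pe_j\Big\|^2\le\tau^4\kappa^2 .$$

In a good row, logit $(i,j)$ changes by $\langle q_i,\gamma_j\rangle+\gamma_i^{\mathsf T}Ax_j'$, and the last term has absolute value at most $1/2$. Jensen's inequality and Cauchy–Schwarz give
$$\sum_jP_{ij}e^{\langle q_i,\gamma_j\rangle}\ge\exp\Big(-\beta\sum_jP_{ij}r_j\Big)\ge e^{-1}.$$
Together with $P_{ij}(X')\le1$, this yields
$$P_{ij}(X')\le e^2\min\{1,P_{ij}e^{\langle q_i,\gamma_j\rangle}\}$$
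in every good row. Bounding the other entries by $1$ gives $K\le(e^2+\tau^2)\kappa+4\tau$. The lemma follows from $1+4\tau\le3+2\tau^2$. ∎

### A.4. Proof of Lemma 3

Let $j$ and $g$ attain (1), and put $w_i=\min\{1,P_{ij}e^{\langle q_i,g\rangle}\}$. Choose unit vectors $u,v$ with $W^Vv=\nu u$. For $|s|\le r$, obtain $X^s$ from $X$ by adding
$$g_s=(1-r/\epsilon)g+su$$
to token $j$. Then $X^s\in\Omega$ and $\|g_s-g\|\le2/\beta$.

Fix $i\ne j$. In row $i$ only the logit of token $j$ changes, so
$$\pi(s):=P_{ij}(X^s)=\frac{P_{ij}e^{\langle q_i,g_s\rangle}}{P_{ij}e^{\langle q_i,g_s\rangle}+1-P_{ij}}\ge\frac{w_i}{2e^2}.\tag{2}$$
Let $f(s)=\langle G_i(X^s),u\rangle$. Then $f(s)=b+\pi(s)(c+s)$, where $b$ is the attention-weighted mean of $\langle x_{j'},u\rangle$ over $j'\ne j$, and $c=\langle x_j+g_0,u\rangle-b$. Neither depends on $s$, and $|c|\le3$.

With $a=\langle q_i,u\rangle$, we have $\pi(0)/\pi(s)=\pi(0)+(1-\pi(0))e^{-as}$. Hence
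$$f(s)-f(0)=\pi(s)\psi(s),\qquad\psi(s)=s+E(1-e^{-as}),\qquad E=c\,(1-\pi(0)).\tag{3}$$
Multiplying the identities $E+s-\psi(s)=Ee^{-as}$ for $s=r$ and $s=-r$ eliminates $a$:
$$r^2=\psi(r)\psi(-r)-(E+r)\psi(-r)-(E-r)\psi(r).$$
Thus $\Psi=\max_\pm|\psi(\pm r)|$ satisfies $r^2\le\Psi^2+6\Psi$. Since $r\le1$, this forces $\Psi\ge r^2/7$. By (2) and (3),
$$\max_\pm|f(\pm r)-f(0)|\ge\frac{w_ir^2}{14e^2}.$$

The residual term does not change in row $i$, so $\|F_i(X^s)-F_i(X^0)\|\ge\sigma\nu|f(s)-f(0)|$. Summing squares over $i\ne j$ and both signs gives
$$8S^2\ge\sum_\pm\|F(X^{\pm r})-F(X^0)\|_F^2\ge\Big(\frac{\sigma\nu r^2}{14e^2}\Big)^2\sum_{i\ne j}w_i^2 .$$
To finish, use $(\sum_{i\ne j}w_i^2)^{1/2}\ge\kappa-1$ and $14\sqrt8\,e^2<300$. ∎

### A.5. Proof of Theorem 1

Lemmas 1 and 2 give
$$\|D^2F(X')[\Gamma,\Gamma]\|_F\le2R\,\epsilon^{-2}\|\Gamma\|_F^2\qquad(X'\in\Omega).\tag{4}$$
By Taylor's theorem, $|S-\epsilon\|J\||\le R$. Hence $S\le\delta^\star\le S+2R$.

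Since $\epsilon^2/r^2\le1+\tau^2$, Lemma 3 gives
$$\epsilon^2\nu_l(1+\kappa_l)\le2\epsilon^2+300\,\sigma^{-1}(1+\tau^2)S .$$
Substituting into the definition of $R$, with $\tau^2=\beta^2\epsilon^2$, we obtain
$$R\le50400\,\sigma^{-1}\sqrt h\,\beta^2(1+\tau^2)^2(S+\epsilon^2).$$
This proves tightness.

Pairing $D^2F(X')$ with a unit output direction gives a symmetric bilinear form, whose norm equals that of its quadratic form. So (4) implies $\|DF(X')\|\le\|J\|+2R/\epsilon$ on the convex set $\Omega$. Thus $S\le\epsilon\,\mathrm{Lip}(F|_\Omega)\le2\delta^\star$. ∎

### A.6. Proof of Theorem 2

Fix a head. A *step* adds $\epsilon q_i/(\beta\sqrt k)$ to the current point, for some $i$, and then projects onto the ball of radius $\epsilon$. Let $\mathcal N$ be the set of points reachable from $0$ in at most $k-1$ steps. For $n\ge2$ we have $|\mathcal N|\le n^k$.

Fix $g$ with $\|g\|\le\epsilon$ and start at $\hat g=0$. While some $i$ satisfies $\langle q_i,g-\hat g\rangle>\tau/\sqrt k$, take the step for that $i$. Each step decreases $\|g-\hat g\|^2$ by more than $2\epsilon^2/k-\epsilon^2/k=\epsilon^2/k$, so there are at most $k-1$ steps. The final point lies in $\mathcal N$ and satisfies
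$$\langle q_i,g\rangle\le\langle q_i,\hat g\rangle+\tau/\sqrt k\qquad\text{for all }i.$$

Consequently, the value $\hat\kappa$ of (1) restricted to $\mathcal N$ obeys $\hat\kappa\le\kappa\le e^{\tau/\sqrt k}\hat\kappa$. Replacing each $\kappa_l$ in $\delta^\star$ by $e^{\tau/\sqrt k}\hat\kappa_l$ gives the certificate. For $k=1$ we have $\mathcal N=\{0\}$. The last claim follows from $1\le1+\kappa\le1+\sqrt n\le2\sqrt n$. ∎

### A.7. Proof of Lemma 4

**Construction.** Write tokens as $x=(x^Q,x^K)\in\mathbb R^{m+1}\times\mathbb R^{m+1}$, and define $A$ by $x^{\mathsf T}A\tilde x=\beta\langle x^Q,\tilde x^K\rangle$. With one head, every such $A$ is realized by suitable $W^Q,W^K$. Put $b=\log N-\theta/2\in[0,\log n]$ and
$$x_0^Q=0,\quad x_0^K=(0,1),\qquad x_i^Q=\Big(\frac{y_i}{2\tau},\frac b\beta\Big),\quad x_i^K=0\quad(1\le i\le N).$$
On the event that all $\|y_i\|\le\tau$, every token lies in the unit ball.

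Row $0$ of $P$ is uniform. For $i\ge1$,
$$P_{i0}=\frac{e^b}{e^b+N}\in\big[\tfrac12e^{-\theta/2},\,e^{-\theta/2}\big],$$
and the other entries of row $i$ are at most $\min\{P_{i0},1/N\}$. So the maximum in (1) is attained at $j=0$.

**Sensitivity.** The columns $j\ge1$ together have Frobenius norm at most $2$, so $\|P\|\le\kappa+2$. Lemma 1 gives $\|J\|\le1+9\beta(\kappa+2)$, and Theorem 1 gives $1+S\le n^{o(1)}(1+\kappa)$. Conversely, $r=1/\beta$ because $\tau\ge1$, so Lemma 3 gives $1+\kappa\le2+300\beta^2S$. Thus $1+S$ and $1+\kappa$ agree within a factor $n^{o(1)}$.

**Sink capacity.** Let
$$Z(z)=\sum_{i=1}^N\min\{1,e^{\langle y_i,z\rangle-\theta}\},\qquad Z^\star=\max_{\|z\|\le1}Z(z).$$
If $\|g\|\le\epsilon$ and $g^K=(\epsilon z,t)$, then $2\langle q_i,g\rangle=\langle y_i,z\rangle+2bt$ and $|2bt|\le2\epsilon\log n$. Taking $t=0$ for the lower bound, we get
$$\tfrac14Z^\star\le\kappa^2\le1+n^{2\epsilon}Z^\star .$$

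**Concentration.** For fixed $z$, $Z(z)$ is a sum of independent $[0,1]$ variables and has mean at most $Nw^\star$. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb Ee^{Z(z)}\le e^{2Nw^\star}$. Apply Markov's inequality and a union bound over a $(1/\tau)$-net of the unit ball of size at most $(3\tau)^m$. Moving to the nearest net point changes $Z$ by a factor at most $e$. So with probability $1-o(1)$,
$$Z^\star\le e\big(2Nw^\star+m\log(3\tau)+\log n\big)\le n^{o(1)}(1+Nw^\star).$$
If $Nw^\star\ge\log n$, Chebyshev's inequality at the maximizer defining $w^\star$ gives $Z^\star\ge Nw^\star/2$ with probability $1-o(1)$. Otherwise the claimed lower bound on $1+S$ is trivial.

Finally, on bounded tokens $F$ is $\mathrm{poly}(n)$-Lipschitz in the tokens and in $A$. The instance can therefore be rounded to $O(\log n)$ bits per entry while changing $S$ by at most $1$. ∎

### A.8. Proof of Theorem 3

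Take a Gap-ETH instance with $M$ clauses and put $m=6M$. In the *yes* case it is satisfiable. In the *no* case every assignment violates at least $c_0M$ clauses.

**A subspace.** Give each clause six coordinates: $a_1,a_2,a_3$ for its literals, and auxiliary coordinates $b_1,b_2,t$. Define $U\subseteq\mathbb R^m$ by the following equations:

- coordinates of equal literals agree, and those of opposite literals are negatives of each other;
- all $t$-coordinates agree;
- each clause satisfies $a_1+a_2+a_3+b_1+b_2=t$.

With $t=1$ and $a_i=\pm1$, the last equation has a solution $b_i=\pm1$ exactly when some $a_i=1$. So in the yes case $U$ contains a vector in $\{\pm1\}^m$.

Call a coordinate of $x\in U$ *bad* if $\big||x_v|-1\big|\ge1/3$. After negating $x$ if necessary, assume $t\ge0$, and read an assignment from the signs of the literal coordinates, breaking ties arbitrarily. If a clause has no bad coordinate, its six signs satisfy the clause equation, because the discrepancy is an even integer of absolute value less than $2$. That clause is then satisfied. So in the no case every $x\in U$ has at least $c_0m/6$ bad coordinates.

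**The distribution.** Put $c_1=c_0/960$ and
$$\rho=\Big(\frac{6\eta}{c_1\lambda}\Big)^{1/3},\qquad\tau=\rho m,\qquad n=\lceil e^{\tau/\lambda}\rceil,\qquad\theta=2\rho^2m,\qquad\epsilon=\eta .$$
Take $\eta$ so small that $\rho\le\min\{1,1/(6\lambda)\}$ and $\eta\le\min\{1/10,\lambda/4\}$.

Let $\Pi$ be the orthogonal projection onto $U$, let $\omega$ be uniform on $\{\pm1\}^m$, and set $y=\rho\sqrt m\,\Pi\omega$. Then $\|y\|\le\tau\le\lambda\log n$ and $\theta\le\frac13\log n$. For large $M$ we also have $2\log n\le\beta=O(\log n)$ and $m=O(\log n)$, so Lemma 4 applies.

For $\|z\|\le1$ we have $\langle y,z\rangle=\rho\langle\omega,x\rangle$, where $x=\sqrt m\,\Pi z\in U$ and $\|x\|^2\le m$. Define
$$\mu=(\cosh\rho)^me^{-\theta}\ge n^{-1/3}.$$

**Yes case.** Take $x\in U\cap\{\pm1\}^m$ and $z=x/\sqrt m$. Tilt the law of $\omega$ by $e^{\rho\langle\omega,x\rangle}$. Under the tilted law $\tilde{\mathbb P}$, the sum $\langle\omega,x\rangle$ has mean $m\tanh\rho\le\rho m$ and variance at most $m$. By Chebyshev's inequality, for large $m$,
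$$w^\star\ge\mu\,\tilde{\mathbb P}\big[\langle\omega,x\rangle\le2\rho m\big]\ge\mu/2 .$$

**No case.** For $u\ge0$ let
$$\varphi(u)=\log\cosh\sqrt u=\sum_{k\ge1}\log\Big(1+\frac{u}{\pi^2(k-1/2)^2}\Big).$$
This function is increasing and concave. Its first term shows that $\varphi''\le-1/20$ on $[0,2]$. Hence $\varphi$ lies below its tangent at $\rho^2$, and the gap is at least $\rho^4/160$ whenever $|u-\rho^2|\ge\rho^2/2$.

A bad coordinate has $|x_v^2-1|\ge1/2$. Summing the tangent inequality at $u=\rho^2x_v^2$ and using $\|x\|^2\le m$ gives
$$\log\mathbb Ee^{\rho\langle\omega,x\rangle}=\sum_v\varphi(\rho^2x_v^2)\le m\log\cosh\rho-c_1\rho^4m .$$
Since $c_1\rho^4m=6\eta\tau/\lambda$, it follows that $w^\star\le\mu\,n^{-6\eta+o(1)}$.

**Deciding the formula.** Put $S_0=\sqrt{N\mu}$, and note that $N\mu\,n^{-6\eta}$ grows polynomially in $n$. By Lemma 4, with probability $1-o(1)$,
$$S\ge S_0\,n^{-o(1)}\ \text{ in the yes case},\qquad1+S\le S_0\,n^{-2\eta+o(1)}\ \text{ in the no case}.$$
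Comparing an $n^\eta$-tight certificate with $S_0n^{-\eta/2}$ therefore decides the formula with probability at least $2/3-o(1)$, which repetition amplifies.

For small $\eta$ we have $a\ge2$, so the total time is
$$O(n^a)=O\big(e^{a\rho m/\lambda}\big)=O\big(\exp(6c\,(6/c_1)^{1/3}M)\big).$$
This contradicts Gap-ETH if $c$ is small enough in terms of $c_0$. ∎

### A.9. Proof of Theorem 4

We use the following result of Harrow & Montanaro (2013), obtained by applying their Lemmas 6 and 7 to the protocol of Aaronson et al. (2009).

> Fix $s>0$. A 3-CNF formula with $M$ clauses can be reduced, in time $\exp(\sqrt M\,\mathrm{polylog}\,M)$, to an operator $0\preceq T\preceq I$ on $\mathbb C^L\otimes\mathbb C^L$, with $L\le\exp(\sqrt M\,\mathrm{polylog}\,M)$. The maximum of $\langle u\otimes v,T(u\otimes v)\rangle$ over unit vectors $u,v$ equals $1$ if the formula is satisfiable, and is at most $s$ otherwise.

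Take $s=\eta^2/2$, $n=\lceil\exp(M^{3/4})\rceil$, $\theta=\log N$ and $\epsilon=\eta/2$. Let $\omega,\omega'\in\mathbb C^L$ have independent standard normal real and imaginary parts, and put
$$y=\eta^{-1}T^{1/2}(\omega\otimes\omega')\in\mathbb C^{L^2}\cong\mathbb R^{2L^2}.$$
With probability $1-o(1)$, all normal variables in the $N$ samples have absolute value at most $\log n$. We may therefore take $\tau=2\eta^{-1}L\log^2n$. Then $\beta,d\le\exp(\log^{2/3+o(1)}n)$, and Lemma 4 applies.

For $\|z\|\le1$, write the singular value decomposition $T^{1/2}z=\sum_ks_k\,u_k\otimes v_k$, where $\sum_ks_k^2\le1$. The real inner product is
$$\langle y,z\rangle=\eta^{-1}\sum_ks_k\xi_k,\qquad\xi_k=\mathrm{Re}\big(\langle u_k,\omega\rangle\langle v_k,\omega'\rangle\big).$$
The $\xi_k$ are independent. Each is a difference of two independent products of standard normals, so $\mathbb Ee^{t\xi_k}=(1-t^2)^{-1}$ for $|t|<1$. This is the standard Laplace law.

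If the formula is satisfiable, some unit product vector $z$ has $Tz=z$. Hence
$$w^\star\ge\mathbb P[\xi_1\ge\eta\log N]=\tfrac12N^{-\eta}.$$
If it is unsatisfiable, then $s_k\le\|T^{1/2}(u_k\otimes v_k)\|\le\eta/\sqrt2$ for every $z$ and $k$. Hence
$$Nw^\star\le\max_{\|z\|\le1}\prod_k\big(1-s_k^2/\eta^2\big)^{-1}\le e^{2/\eta^2}.$$

By Lemma 4, with probability $1-o(1)$ we have $S\ge n^{1/2-\eta/2-o(1)}$ in the first case and $S\le n^{\eta/2+o(1)}$ in the second. A polynomial-time distinguisher would decide satisfiability in time $\exp(O(M^{3/4}))$, contradicting randomized ETH. ∎
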